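\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\let\hat\widehat
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\fdr}{\mathrm{FDR}}

\title{A short proof of finite-sample FDR control\\
for weighted conformalized selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformalized selection (WCS), due to Jin and Cand\`es, picks out test
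units with large unobserved responses and controls the false discovery rate (FDR)
under covariate shift. Its analysis uses a separate argument for each of three
pruning rules, a chain of four rejection sets, and the theory of weighted
exchangeability. How much of this does the guarantee need?

We give a self-contained proof that fits on a page. One elementary inequality for
distribution functions, used twice, handles both the pruning rules and the
weighted p-values. We also show that the theorem as printed fails when scores
tie. Our proof covers the printed procedure under a weaker condition on ties than
the original argument implicitly uses, and it needs no such condition once the
p-values count ties. The guarantees for estimated weights and for outlier
detection follow in a few lines.
\end{abstract}

\section{Introduction}

A laboratory that can test only a few hundred of its compounds will often let a
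prediction model draw up the shortlist. It then wants some assurance that most of
the shortlisted compounds are active. The labeled data on hand, however, usually
come from earlier screens, which favored other kinds of molecules. Jin and
Cand\`es~\cite{JC} designed WCS to provide such an assurance for an arbitrary
prediction model. The purpose of this paper is to prove their guarantee briefly
and from first principles.

\subsection{Selection under covariate shift}

Write $Z_i=(X_i,Y_i)$. The calibration points $Z_1,\dots,Z_n$ are drawn from $P$
and the test points $Z_{n+1},\dots,Z_{n+m}$ from $Q$, where
\begin{equation}\label{eq:shift}
\frac{\ud Q}{\ud P}(x,y)=w(x)
\end{equation}
for a known function $w\ge 0$. For test unit $j$ we see $X_{n+j}$ and a possibly
random threshold $c_{n+j}$, but not $Y_{n+j}$. Selecting $j$ is an error on the
event $H_j=\{Y_{n+j}\le c_{n+j}\}$. Given $q\in(0,1)$, the aim is a selection set
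$\cR\subseteq\{1,\dots,m\}$ with
\begin{equation}\label{eq:fdr}
\fdr:=\sum_{j=1}^m\EE\bigg[\frac{\ind_{H_j}\ind\{j\in\cR\}}{1\vee|\cR|}\bigg]\le q .
\end{equation}
WCS first compares each unit's p-value with a cutoff computed for that unit, and
then prunes the survivors by one of three rules. The main theorem of~\cite{JC}
(Theorem~3.1 there) asserts~\eqref{eq:fdr} for all three.\footnote{All statements
about~\cite{JC} refer to its arXiv text.}

\subsection{Preview of contributions}

\paragraph{One inequality in place of four arguments.}
The original proof treats heterogeneous pruning by leaving one variable out,
homogeneous pruning by summation by parts and a lemma on positive dependence
(PRDS), and deterministic pruning by sorting. For the p-values, it conditions on
an unordered sample, establishes a conditional independence, and cites the
uniformity of randomized weighted conformal p-values. We replace these four
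arguments by Lemma~\ref{lem:key} and a one-line change of measure. The lemma is
applied once to the law of a pruning variable and once to the weighted empirical
law of the scores.

\paragraph{No intermediate rejection sets.}
Between those two parts, the original proof passes through four outputs of the
Benjamini--Hochberg (BH) procedure~\cite{BH}. Only the cutoff matters, and we read
it directly from its definition. Nothing about BH, e-values or conformal
prediction is taken on citation.

\paragraph{A correction for ties.}
The p-value in~\cite{JC} counts the calibration scores strictly below the test
score. With tied scores the resulting FDR can equal $1$
(Proposition~\ref{prop:ties}), so the statement must be amended before it can be
proved. Theorem~\ref{thm:main} keeps all its other features, including random
thresholds, unbounded weights and the three pruning rules.

\subsection{Related work}

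The first step of WCS and its heterogeneous pruning descend from the conditional
calibration of Fithian and Lei~\cite{FL}, and its p-values from weighted conformal
prediction~\cite{TBCR}. Some departure from BH is necessary: Lim~\cite{Lim} shows
that BH on weighted conformal p-values can exceed its nominal level.

The closest proof is the original one~\cite[Appendix~C]{JC}, whose three-case
analysis of pruning reappears in~\cite[Appendix~B.5]{BJ24}. The shortest
alternative we know goes through e-values. As noted in~\cite{JC}, pruning is a
possibly randomized form of the eBH procedure~\cite{WR}. Xu and
Ramdas~\cite[Theorem~4]{XR} justify the homogeneous randomization by stochastic
rounding, and point out that one can instead invoke the theorem of Ignatiadis,
Wang and Ramdas~\cite{IWR} on BH with e-value weights. Invoking that theorem
shortens the pruning step by passing it to the theory of BH under positive
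dependence, and it leaves the validity of the e-values to be proved. Weighted
conformal e-values built from score thresholds are studied by Lee and
Ren~\cite[Section~6.2]{LR} and by Bai and Jin~\cite[Theorem~6.3]{BJ26}. A proof
along those lines needs their validity, a comparison with the statistics of WCS,
and again a theorem on randomized pruning.

The ingredients of our proof have earlier sources. Lemma~\ref{lem:key} is a form
of Lemma~3.2(i) of Blanchard and Roquain~\cite{BR}, stated for a general
distribution function. In this form it also contains an inequality of
Harrison~\cite{Har} for weighted ranks. Changing measure and then averaging over
indices is also Harrison's device; see~\cite{ML} for a recent use with conformal
e-values. The oracle values $\bar p_\ell$ in Step~2 of the proof, and the two cases
in which they are compared with the observed ones, come from~\cite{JC}. Our
contribution is to show that these elementary pieces prove the whole theorem
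without the surrounding machinery, and to identify the role of ties.

\section{Weighted conformal p-values and ties}

\subsection{Construction}

Fix a real-valued score $V(x,y)$ that is \emph{monotone}, meaning nondecreasing in
$y$. For $i\le n+m$ and $j\le m$, put
\[
w_i=w(X_i),\qquad V_i=V(X_i,Y_i),\qquad \hat V_{n+j}=V(X_{n+j},c_{n+j}),\qquad
W_j=\sum_{i=1}^n w_i+w_{n+j}.
\]
We have $W_j>0$ almost surely because $Q(w=0)=0$. The score $V_{n+j}$ is
unobserved, but $V_{n+j}\le\hat V_{n+j}$ on $H_j$. The p-value that WCS uses
in~\cite{JC} is
\begin{equation}\label{eq:p}
p_j=\frac{\sum_{i=1}^n w_i\ind\{V_i<\hat V_{n+j}\}+w_{n+j}}{W_j}.
\end{equation}

\subsection{Which ties matter}

Only one kind of tie causes trouble. Let $T_j$ be the event that $H_j$ occurs and
$V_i=V_{n+j}=\hat V_{n+j}$ for some $i\le n$ with $w_i>0$.

\begin{condition}\label{cond:ties}
One of the following holds.
\begin{itemize}
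\item[(a)] The p-values are those in~\eqref{eq:p}, and $\PP(T_j)=0$ for every $j$.
\item[(b)] The p-values are those in~\eqref{eq:p} with $<$ replaced by $\le$. Ties
are unrestricted.
\end{itemize}
\end{condition}

The last step of the proof in~\cite{JC} bounds a randomized oracle p-value by its
nonrandomized version. That bound holds almost surely only if $V_{n+j}$ almost
surely differs from every calibration score of positive weight. Thus (a) includes
every case in which the original argument applies. It includes others as well: for
binary $Y$, thresholds $c_{n+j}=1/2$ and a score $V(x,y)=y-f(x)$, the event $T_j$
is empty even when $f$ is discrete.

\section{Finite-sample FDR control}

\subsection{The WCS procedure}

For each $j$, form the auxiliary p-values
\begin{equation}\label{eq:aux}
p^{(j)}_\ell=\frac{\sum_{i=1}^n w_i\ind\{V_i<\hat V_{n+\ell}\}
+w_{n+j}\ind\{\hat V_{n+j}<\hat V_{n+\ell}\}}{W_j},\qquad \ell\ne j,
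\end{equation}
and from them the cutoff
\begin{equation}\label{eq:cutoff}
s_j=\frac{qk_j}{m},\qquad
k_j=\max\Big\{k\in\{1,\dots,m\}\colon
1+\sum_{\ell\ne j}\ind\{p^{(j)}_\ell\le qk/m\}\ge k\Big\}.
\end{equation}
Here $k_j$ is the number of BH rejections among the auxiliary p-values and one
added zero, written $|\hat\cR_{j\to0}|$ in~\cite{JC}. Next, independently of all
the data, choose $\xi_1,\dots,\xi_m$ by one of three rules:
\begin{itemize}
\item \emph{heterogeneous:} the $\xi_j$ are independent and uniform on $[0,1]$;
\item \emph{homogeneous:} they all equal a single uniform variable on $[0,1]$;
\item \emph{deterministic:} they all equal $1$.
\end{itemize}
The output is $\cR=L(r^*)$, where
\begin{equation}\label{eq:prune}
L(r)=\{j\colon p_j\le s_j,\ \xi_jk_j\le r\},\qquad
r^*=\max\{r\in\{0,\dots,m\}\colon |L(r)|\ge r\}.
\end{equation}

\subsection{Theoretical guarantee}

The complete proof of the next theorem is in Appendix~\ref{app:main}.

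\begin{theorem}[Jin and Cand\`es, with ties accounted for]\label{thm:main}
Let $Z_1,\dots,Z_n$ be i.i.d.\ from $P$ and $Z_{n+1},\dots,Z_{n+m}$ be i.i.d.\ from
$Q$, where~\eqref{eq:shift} holds, and let $V$ be monotone. Suppose that, for every
$j$, the variables $Z_1,\dots,Z_n,Z_{n+j}$ and $(X_{n+\ell},c_{n+\ell})$,
$\ell\ne j$, are mutually independent. Then, under Condition~\ref{cond:ties}, WCS
has $\fdr\le q$ with each of the three pruning rules.
\end{theorem}

The proof bounds the $j$th term of~\eqref{eq:fdr} by the chain
\begin{equation}\label{eq:chain}
\EE\bigg[\frac{\ind_{H_j}\ind\{j\in\cR\}}{1\vee|\cR|}\bigg]
\ \le\ \frac qm\,\EE\bigg[\frac{\ind_{H_j}\ind\{p_j\le s_j\}}{s_j}\bigg]
\ \le\ \frac qm\,\EE\bigg[\frac{\ind\{F(V_{n+j})\le\sigma\}}{\sigma}\bigg]
\ \le\ \frac qm .
\end{equation}
Here $F$ is the weighted empirical c.d.f.\ of $V_1,\dots,V_n,V_{n+j}$, and $\sigma$
is the cutoff that unit $j$ would receive if its true score were used. Each
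inequality has one reason.
\begin{itemize}
\item \emph{Pruning:} raising the pruning variables can only shrink $\cR$.
\item \emph{Lowering the test score:} moving $\hat V_{n+j}$ down to $V_{n+j}$ moves
auxiliary p-values only within $[0,p_j]$, and a cutoff that is at least $p_j$ does
not notice.
\item \emph{Symmetry:} $F$ and $\sigma$ do not depend on which of the $n+1$ points
is the test point.
\end{itemize}

\begin{remark}
The last two inequalities say that $\ind\{p_j\le s_j\}/s_j$ is an e-value in the
generalized sense of~\cite{JC}. The first is the guarantee for eBH and its two
randomizations. If Condition~\ref{cond:ties} is dropped, the same proof
gives~\eqref{eq:chain} for the p-values~\eqref{eq:p} with $H_j\setminus T_j$ in
place of $H_j$. Any excess of the FDR over $q$ is therefore due to selections made
on the events $T_j$.
\end{remark}

Such an excess does occur, as we verify in Appendix~\ref{app:ties}.

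\begin{prop}\label{prop:ties}
For every $m$, every $q\in(0,1)$ and every $n\ge 1/q-1$, there is an instance that
meets all hypotheses of Theorem~\ref{thm:main} except Condition~\ref{cond:ties},
and in which WCS with the p-values~\eqref{eq:p} has $\fdr=1$ under each pruning
rule.
\end{prop}

\subsection{Estimated weights}

Only the last inequality in~\eqref{eq:chain} requires the weights to be correct.
Adjusting it recovers the bound of~\cite[Section~3.3]{JC}; see
Appendix~\ref{app:est}.

\begin{corollary}\label{cor:est}
In the setting of Theorem~\ref{thm:main}, run WCS with a fixed function $\hat w$ in
place of $w$, where $\gamma^{-1}w\le\hat w\le\gamma w$ for some $\gamma\ge1$. Then
\[
\fdr\le\frac{q\gamma^2}{1+q(\gamma^2-1)/m}.
\]
\end{corollary}

If $\hat w$ is fitted on independent data, apply the corollary conditionally on
those data and average the bound.

\section{Application to outlier detection}

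In outlier detection the test points are fully observed. WCS is run with
$\hat V_{n+j}=V_{n+j}$ for all $j$, and the score need not be monotone. The inliers
form a set $\cH_0$, which is fixed or conditioned upon, and $H_j$ now stands for
$\{j\in\cH_0\}$. Appendix~\ref{app:out} derives the guarantee
of~\cite[Section~6.1]{JC} in the following form.

\begin{corollary}\label{cor:out}
Let $Z_1,\dots,Z_{n+m}$ be independent, with $Z_i\sim P$ for $i\le n$ and
$Z_{n+j}\sim Q$ for $j\in\cH_0$. Under~\eqref{eq:shift} and
Condition~\ref{cond:ties}, each pruning rule gives $\fdr\le q|\cH_0|/m$.
\end{corollary}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:key}
Let $\mu$ be a probability measure on $\RR$ with c.d.f.\ $F$, and let
$g\colon\RR\to(0,\infty)$ be nonincreasing. Then
$\int\ind\{F\le g\}\,g^{-1}\,\ud\mu\le1$, where $g^{-1}=1/g$.
\end{lemma}

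\begin{proof}
Let $A=\{F\le g\}$; we may assume $\mu(A)>0$. Since $F-g$ is nondecreasing, $A$ is
an initial segment of $\RR$, so $\mu(A)=\sup_AF$. For $u,v\in A$ we have
$F(u)\le F(u\vee v)\le g(u\vee v)\le g(v)$. Hence $g\ge\mu(A)$ on $A$, and the
integral is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$. We prove the three inequalities in~\eqref{eq:chain}; summing over $j$ then
gives the theorem.

\textbf{Step 1: pruning.}
Condition on all the data and, under heterogeneous pruning, also on
$\{\xi_\ell\}_{\ell\ne j}$. Call this expectation $\EE'$. Each $\xi_\ell$ is now
either fixed or equal to $\xi_j$. Raising $\xi_j$ in~\eqref{eq:prune} can only
shrink each $L(r)$, hence $r^*$, hence $\cR$. So $(1\vee|\cR|)/k_j=g(\xi_j)$ for a
positive nonincreasing $g$. If $j\in\cR$, then $p_j\le s_j$ and
$\xi_jk_j\le r^*\le|\cR|$, so $\xi_j\le g(\xi_j)$. Whether $\xi_j$ is uniform or
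the constant $1$, its c.d.f.\ evaluated at $\xi_j$ equals $\xi_j$.
Lemma~\ref{lem:key}, applied to the law of $\xi_j$, therefore gives
\[
\EE'\bigg[\frac{\ind\{j\in\cR\}}{1\vee|\cR|}\bigg]
\le\frac{\ind\{p_j\le s_j\}}{k_j}\,
\EE'\bigg[\frac{\ind\{\xi_j\le g(\xi_j)\}}{g(\xi_j)}\bigg]
\le\frac{\ind\{p_j\le s_j\}}{k_j}
=\frac qm\cdot\frac{\ind\{p_j\le s_j\}}{s_j}.
\]
Multiply by $\ind_{H_j}$ and take expectations to get the first inequality.

\textbf{Step 2: lowering the test score.}
Let $I=\{1,\dots,n,n+j\}$ and
\[
\mu=\frac1{W_j}\sum_{i\in I}w_i\delta_{V_i},\qquad
F(v)=\mu\big((-\infty,v]\big),\qquad
\bar p_\ell=\mu\big((-\infty,\hat V_{n+\ell})\big)\quad(\ell\ne j).
\]
Thus $\bar p_\ell$ is~\eqref{eq:aux} with $V_{n+j}$ in place of $\hat V_{n+j}$. Let
$\sigma\ge q/m$ be the cutoff~\eqref{eq:cutoff} computed from the $\bar p_\ell$.

Suppose that $H_j$ occurs, so that $V_{n+j}\le\hat V_{n+j}$, and that $p_j\le s_j$.
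If $\hat V_{n+\ell}>\hat V_{n+j}$, then $p^{(j)}_\ell=\bar p_\ell$. Otherwise both
numbers are at most $p_j$, by comparison with~\eqref{eq:p}. In either case
\[
p^{(j)}_\ell\le t\iff\bar p_\ell\le t\qquad\text{for all }t\ge p_j .
\]
This covers $t=qk/m$ for every $k\ge k_j$. So, with the $\bar p_\ell$, the
inequality in~\eqref{eq:cutoff} still holds at $k_j$ and still fails at every
larger $k$. That is, $\sigma=s_j$.

Moreover, $V_i\le V_{n+j}$ implies $V_i\le\hat V_{n+j}$, strictly unless all three
scores are equal. Condition~\ref{cond:ties} thus gives
$F(V_{n+j})\le p_j\le\sigma$ outside a null event. Hence, almost surely,
\[
\frac{\ind_{H_j}\ind\{p_j\le s_j\}}{s_j}\le h(V_{n+j}),
\qquad\text{where}\quad h(v)=\frac{\ind\{F(v)\le\sigma\}}{\sigma}.
\]

\textbf{Step 3: symmetry.}
Condition on $\{\hat V_{n+\ell}\}_{\ell\ne j}$. By independence
and~\eqref{eq:shift}, $(Z_i)_{i\in I}$ has density $w_{n+j}$ with respect to
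$P^{n+1}$. Write $\EE_0$ for expectation under $P^{n+1}$, and set $h=0$ when
$W_j=0$. Permuting $(Z_i)_{i\in I}$ changes neither $P^{n+1}$ nor the function $h$,
which depends on these points only through $\mu$. Lemma~\ref{lem:key} with
$g\equiv\sigma$ says that $\sum_{i\in I}w_ih(V_i)\le W_j$. Therefore
\begin{equation}\label{eq:sym}
\EE\big[h(V_{n+j})\big]=\EE_0\big[w_{n+j}h(V_{n+j})\big]
=\frac1{n+1}\,\EE_0\Big[\sum_{i\in I}w_ih(V_i)\Big]
\le\frac{\EE_0[W_j]}{n+1}=1 .
\end{equation}
This is the last inequality in~\eqref{eq:chain}.
\end{proof}

\section{Proofs of the remaining results}

\subsection{Proof of Proposition~\ref{prop:ties}}\label{app:ties}

Take $P=Q$, $w\equiv1$ and $V(x,y)=y$, and let every response and every threshold
equal $0$. Then every $H_j$ occurs, $p_j=1/(n+1)\le q$, and all auxiliary p-values
vanish. Hence $k_j=m$ and $s_j=q$ for all $j$. Since $\xi_j\le1$, the set $L(m)$
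contains all $m$ units. All of them are selected, and $\fdr=1$. \qed

\subsection{Proof of Corollary~\ref{cor:est}}\label{app:est}

Steps~1 and~2 hold for arbitrary weights, so we carry them out with $\mu$, $F$,
$\sigma$ and $h$ built from $\hat w$. Keep the symbols $w_i$ and $W_j$ for the true
weights. Let $a$ and $\hat a$ be the shares of the total weight of $I$ carried by
$\{i\in I\colon F(V_i)\le\sigma\}$ under $w$ and $\hat w$ respectively.
Lemma~\ref{lem:key} gives $\hat a\le\sigma$. Use $w\le\gamma\hat w$ on this set and
$w\ge\gamma^{-1}\hat w$ off it, and recall that $\sigma\ge q/m$. This yields
\[
a\le\frac{\gamma^2\hat a}{1+(\gamma^2-1)\hat a}
\le\frac{\gamma^2\sigma}{1+(\gamma^2-1)\sigma}\le C\sigma,
\qquad C=\frac{\gamma^2}{1+q(\gamma^2-1)/m}.
\]
Thus $\sum_{i\in I}w_ih(V_i)=W_ja/\sigma\le CW_j$, and~\eqref{eq:sym} holds with
the bound $C$ in place of $1$. Summing over $j$ gives $\fdr\le qC$. \qed

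\subsection{Proof of Corollary~\ref{cor:out}}\label{app:out}

Apart from Condition~\ref{cond:ties}, the proof of~\eqref{eq:chain} used two facts
about the data: $V_{n+j}\le\hat V_{n+j}$ on $H_j$, and $(Z_i)_{i\in I}$ has law
$P^n\times Q$ given $\{\hat V_{n+\ell}\}_{\ell\ne j}$. Both hold for $j\in\cH_0$.
Each such $j$ contributes at most $q/m$ to~\eqref{eq:fdr}, and the other units
contribute nothing. \qed

\end{document}
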